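# Identifiability of Cross-Modal Alignment from Unpaired, Lossy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on different modalities often learn representations that can be aligned without paired examples. The Platonic representation hypothesis attributes this to a common world behind all modalities, but its existing proofs assume that each modality renders that world injectively. We address the open case of lossy and stochastic observations. The world is a reversible Markov chain on a general state space, observed through two arbitrary noisy sensors. We prove that, for every fixed pair of informative sensors apart from one degenerate case, and for generic dynamics, the laws of the two *unpaired* sequences determine the *joint* law of the modalities. This holds even if each sensor reports one bit and the world itself is not identifiable. For nonlinear mixtures of content and modality-specific variables, we determine the set of possible alignments exactly and show that content is block-identified. Finally, we show that the pairwise co-occurrence statistics used in the injective theory do not suffice for lossy sensors, whereas triples do.

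## 1 Introduction

Multimodal learning usually relies on pairs, such as images with captions. Yet separately trained vision and language models also turn out to be partly aligned. Huh et al. (2024) explain this by the *Platonic representation hypothesis*: all modalities observe the same world, so learners converge to the same model of it.

The theory behind this hypothesis assumes that nothing is lost in observation. Huh et al. take observations to be deterministic bijections of the world state, and leave lossy and stochastic observations open. The recent theorem of Balestriero and LeCun (2026) also assumes injective rendering. Results on recovering shared components from two unpaired modalities allow private components, but require injective linear mixing (Sturma et al., 2023; Timilsina et al., 2024). None of these covers a caption that omits most of a scene.

We ask whether two such modalities can be aligned from unpaired data at all. Our answer combines two observations. First, a lossy sensor distorts the world's modes of variation but preserves the rates at which they decay. These rates reveal which modes the modalities share. Second, the sensors act by multiplication on functions of one world state, so their actions *commute*. We show that they still commute after compression to the shared modes, and that this generically fixes the remaining ambiguity.

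After some background (Section 2), we define the generative process (Section 3) and state the identifiability results (Section 4). Section 5 gives examples and shows which hypotheses cannot be dropped. We close with related work (Section 6) and limitations (Section 7). Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Contrastive learning and the Platonic hypothesis

Contrastive learning distinguishes co-occurring observations from independent ones. Up to normalization, its optimal score is the pointwise mutual information (Oord et al., 2018). Bijections preserve this quantity, so learners trained on temporal neighbors in two bijective modalities recover the same kernel (Huh et al., 2024). Lossy sensors change the kernel, and this argument no longer applies.

### 2.2 Identifiability without pairs

Between lossy modalities there is generally no translation map. The natural target is the joint law $\Gamma$ of two simultaneous observations. It determines the optimal cross-modal contrastive score and every cross-modal conditional distribution.

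With i.i.d. data and unrestricted sensors, every coupling of the two marginals is possible. This parallels the non-identifiability of nonlinear ICA (Hyvärinen and Pajunen, 1999). Like Huh et al., we therefore use sequences within each modality. No example ever contains both modalities.

## 3 Generative process

### 3.1 Latent variable model

All state spaces are standard Borel, and all Hilbert spaces are real.

**Assumption 1 (Reversible world).** The world $(Z_t)$ is a stationary Markov chain, and $(Z_0,Z_1)$ has the same law as $(Z_1,Z_0)$. Given its path, the observations $X^i_t$, $i\in\{1,2\}$, are independent, with $X^i_t\sim O_i(\cdot\mid Z_t)$.

The *sensors* $O_1,O_2$ are arbitrary Markov kernels. The transition operator $Th(z)=\mathbb E[h(Z_1)\mid Z_0=z]$ is a self-adjoint contraction on $L^2(Z_0)$. We write $\mathbf 1_\Delta(T)$ for its spectral projection on a Borel set $\Delta$.

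Let $D_h$ denote multiplication by $h$. For a bounded function $f$ of an observation, put $O_if(z)=\mathbb E[f(X^i_0)\mid Z_0=z]$ and $D^i_f=D_{O_if}$. For $t_0<\dots<t_m$, the Markov property gives

$$
\mathbb E\prod_{l=0}^m f_l(X^i_{t_l})
=\big\langle 1,\;D^i_{f_0}T^{t_1-t_0}D^i_{f_1}\cdots T^{t_m-t_{m-1}}D^i_{f_m}1\big\rangle. \tag{1}
$$

The learner knows the two *unimodal laws*, those of $(X^1_t)_t$ and $(X^2_t)_t$. Its target is

$$
\Gamma(f,g)=\mathbb E[f(X^1_0)g(X^2_0)]=\langle O_1f,O_2g\rangle .
$$

### 3.2 Relation between modalities

The *visible space* $V_i$ is the smallest closed subspace that contains $1$ and is invariant under $T$ and all $D^i_f$. Let

$$
V=V_1\cap V_2,\qquad W=\overline{V_1+V_2}.
$$

**Assumption 2 (No coincidences of time scale).** There are Borel sets $\Delta_1,\Delta_2\subseteq[-1,1]\setminus\{0\}$ such that $V_i=\mathbf 1_{\Delta_i}(T)W$.

Informally, if both modalities exhibit a decay rate, then the same modes of the world are responsible for it. Excluding zero removes visible modes with no temporal persistence. White noise in the sensors remains unrestricted.

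Assumption 2 holds for *all* sensors whenever $T$ has an orthonormal eigenbasis with distinct nonzero eigenvalues, since every closed invariant subspace is then spanned by some of these eigenvectors. It also permits repeated eigenvalues and continuous spectrum.

### 3.3 Content and modality-specific variables

One special case is a temporal version of the division into content and modality-specific variables used by Daunhawer et al. (2023).

**Definition 1 (Content model).** A *content model* satisfies Assumption 1 with $Z=(C,M^1,M^2)$, where sensor $i$ reads only $(C,M^i)$. The spaces $H_0=L^2(C_0)$ and $H_i=L^2(C_0,M^i_0)$ are required to be $T$-invariant. The model is *separated* if the spectral measures of $T$ on

$$
H_0,\qquad H_1\ominus H_0,\qquad H_2\ominus H_0
$$

are carried by pairwise disjoint Borel sets $\Lambda_0,\Lambda_1,\Lambda_2\subseteq[-1,1]\setminus\{0\}$.

Invariance says that $C$ and each pair $(C,M^i)$ evolve autonomously. The distribution and dynamics of $M^i$ may depend on content.

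We write $\bar f_i(c)=\mathbb E[f(X^i_0)\mid C_0=c]$, and let $\mathcal S_i$ be the $\sigma$-field generated by these functions, modulo null sets. Sensor $i$ is *informative* if $\mathcal S_i$ is nontrivial, that is, if $X^i_0$ is not independent of $C_0$. It *separates content* if $\mathcal S_i=\sigma(C_0)$. This holds when distinct contents give distinct observation laws.

## 4 Identifiability results

**Definition 2 (Identifiability).** A *candidate* is any model that satisfies Assumptions 1 and 2 and has the true unimodal laws. A quantity is *identifiable* if it is the same for all candidates.

Candidates may have different state spaces, dynamics and sensors. They need not be content models.

Let $P$ be the orthogonal projection onto $V$, and define the compressed sensor operators $K^i_f=PD^i_f|_V$. Call an orthogonal operator $S$ on $V$ *compatible* if

$$
S1=1,\qquad ST=TS,\qquad [K^1_f,\;SK^2_gS^{-1}]=0\quad\text{for all }f,g. \tag{2}
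$$

**Theorem 1.** *Under Assumptions 1 and 2, the identity is compatible, and every candidate has joint law*

$$
\Gamma'(f,g)=\langle K^1_f1,\;SK^2_g1\rangle
$$

*for some compatible $S$. If only the identity is compatible, then $\Gamma$ is identifiable. If also $V_1=V_2$, the law of the entire process $(X^1_t,X^2_t)_t$ is identifiable.*

When $T|_V$ has an eigenbasis with distinct eigenvalues, the first two conditions in (2) leave one unknown sign per nonconstant shared mode. There may be uncountably many sign patterns. Our main result shows that commutation generically excludes all but the true one.

Fix a content distribution $\pi$. Let $\mathcal T$ be the set of reversible transition densities

$$
\mathcal T=\Big\{k\in L^2(\pi\otimes\pi):\ k\ge0,\ \ k(c,c')=k(c',c),\ \ \textstyle\int k(c,c')\,\pi(dc')=1\Big\}.
$$

If $\pi$ has finite support, *generic* means Lebesgue-almost every point of this polytope. Otherwise it means every point of a dense $G_\delta$ subset of the complete metric space $\mathcal T$.

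**Theorem 2.** *Consider a content model in which $C,M^1,M^2$ are independent chains. Suppose that the transition operators of $M^1$ and $M^2$ have orthonormal eigenbases with nonzero eigenvalues, that the eigenvalue $1$ is simple in each, and that they share no other eigenvalue. Either chain may be absent.*

*Fix any two informative sensors, excluding only the case in which $\mathcal S_1$ and $\mathcal S_2$ are both generated by the same event of probability $1/2$. Then, for generic content dynamics $k\in\mathcal T$, Assumption 2 holds and $\Gamma$ is identifiable. If both modality-specific chains are absent, the law of the entire two-modal process is identifiable.*

The sensors are fixed first and need no rank, smoothness or genericity condition. For finite worlds, it follows that fitting one hidden chain of the right size to both datasets aligns them.

**Corollary 1.** *Take a generic $n$-state world from Theorem 2, with finite observation alphabets and no modality-specific chains. Observe one sequence of length $N$ per modality, from separate runs. Among stationary reversible $n$-state chains with two sensors, choose a minimizer of*

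$$
\sum_{i=1}^2\sum_{\ell=1}^N2^{-\ell}\,
\mathrm{TV}\big(\text{model $\ell$-gram law of }X^i,\ \text{empirical $\ell$-gram law of }X^i\big).
$$

*Almost surely, all finite-dimensional laws of the fitted two-modal process converge to the true ones.*

For sensors that separate content, we can describe the ambiguity exactly, without genericity or independent private dynamics. A *symmetry* is an invertible measurable map $\theta$, modulo null sets, such that $(\theta C_0,\theta C_1)$ has the law of $(C_0,C_1)$.

**Theorem 3.** *In a separated content model whose sensors both separate content, the joint laws of the candidates are exactly*

$$
\Gamma_\theta(f,g)=\mathbb E\big[\bar f_1(C_0)\,\bar g_2(\theta C_0)\big],\qquad \theta\text{ a symmetry}.
$$

*Suppose also that $C_0$ is a measurable function of each observation. Then content is block-identified: the unimodal laws determine, up to an invertible transformation, the map from each observation to its content. Moreover, $\Gamma$ is identifiable if and only if the identity is the only symmetry.*

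The second part applies to $X^i_t=F_i(C_t,M^i_t)$ for arbitrary injective measurable mixing functions $F_i$.

## 5 Examples and counterexamples

### 5.1 Two examples

**One bit per modality.** On a finite world, let $X^1=\mathbf 1_A(Z)$ and $X^2=\mathbf 1_B(Z)$, with $A,B$ nontrivial and $B\notin\{A,A^c\}$. Theorem 2 generically identifies their joint process.

The world itself need not be identifiable, even from paired data. Suppose $T$ is positive and three states produce the same pair of bits. Conjugate $T$ by a small rotation of the mean-zero functions supported on those states. This generically changes the chain, but the rotation fixes $1$ and commutes with both sensors, so no observable law changes.

**Gaussian dynamics.** Let $C,M^1,M^2$ be independent isotropic Gaussian AR(1) processes with coefficients $\rho_0,\rho_1,\rho_2\in(0,1)$ whose logarithms are rationally independent. The Hermite expansion shows that the model is separated. A symmetry preserves the $\rho_0$-eigenspace, which consists of the linear functions of content, so the symmetries are the orthogonal maps. Under any injective mixing, Theorem 3 identifies content and aligns it up to exactly one orthogonal map.

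### 5.2 Limits of the result

**Proposition 1.**

*(a) If candidates need not satisfy Assumption 2, the product of the marginals is always a possible joint law.*

*(b) Pairs of time points do not suffice. For every finite reversible world with distinct nonzero eigenvalues and an informative first sensor, there are two binary second sensors that give the same law of $(X^2_0,X^2_\tau)$ for every $\tau$, but different $\Gamma$.*

*(c) Triples suffice in the following class. Suppose $T$ has an orthonormal eigenbasis with distinct nonzero eigenvalues and, for each $i$, no eigenvector is orthogonal to all $O_if$. Within this class, Theorem 1 holds when only the unimodal laws of triples of time points agree.*

*(d) Reversibility cannot be dropped from the last claim of Theorem 2. Let $n\ge4$ and $X^i=\mathbf 1\{Z=i\}$. For almost every $n\times n$ stochastic matrix, there are arbitrarily close ones with the same unimodal laws and a different two-modal process law.*

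The generic worlds of Theorem 2 without modality-specific chains belong to the class in (c).

## 6 Related work

**Shared content and unpaired alignment.** Von Kügelgen et al. (2021) and Daunhawer et al. (2023) block-identify content from paired observations. The last step of Theorem 3 uses their principle that exact agreement removes private variation, which is also the idea of common information (Gács and Körner, 1973). Sturma et al. (2023) and Timilsina et al. (2024) treat unpaired linear mixtures, and Shrestha and Fu (2024) identify deterministic translations from matched conditional distributions. These works need no temporal structure. We use it to remove their restrictions on the sensors.

**Spectral matching.** Bollt et al. (2018) match dynamical systems through Koopman eigenfunctions with equal eigenvalues. Noé et al. (2013) use the fact that projection preserves a chain's relaxation rates. Wang et al. (2023) give spectral conditions for unsupervised speech recognition. Assumption 2 is related to disjointness (Furstenberg, 1967; Xiang et al., 2026). To these ideas we add the commutation condition on the shared space and its generic rigidity for arbitrary sensors.

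**Hidden Markov models.** Generic finite hidden Markov models are identifiable (Allman et al., 2009), which allows alignment by first recovering the world. That route fails for aggregated observations (Kienker, 1989), and our proofs do not take it. Step 1 of Appendix A.1 is a reversible version of the classical uniqueness of minimal linear realizations (Ito et al., 1992; Jaeger, 2000).

## 7 Discussion

**Implications and scope.** Suppose $V$ has a finite orthonormal eigenbasis $(\varphi_j)$, and define encoders

$$
\psi^i(x)=\big(\mathbb E[\varphi_j(Z_0)\mid X^i_0=x]\big)_j .
$$

Expanding Equation (3) below at $u=v=1$ shows that $\Gamma$ has density $\langle\psi^1(x),\psi^2(y)\rangle$ with respect to the product of its marginals. This is a form of the Platonic hypothesis that survives information loss. Each modality estimates the same coordinates of the world, and the logarithm of the inner product of these estimates is the optimal score for paired contrastive learning.

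**Limitations and outlook.** We assume reversible dynamics and a common sampling interval. Proposition 1(d) rules out an unrestricted extension to irreversible worlds for the process law, but leaves the equal-time law $\Gamma$ open in that setting. In infinite worlds, genericity is topological. Apart from the consistency in Corollary 1, the results concern population laws, and we prove neither rates nor computational efficiency.

## 8 Conclusion

In generic reversible worlds, unpaired sequences determine the alignment of two modalities even through lossy and noisy sensors. Decay rates identify the shared modes, and commutation determines their relative orientation. In separated content models whose sensors separate content, the remaining ambiguity is exactly that induced by the symmetries of the content dynamics.

## Appendix A: Theory

A closed subspace is invariant under a bounded self-adjoint operator exactly when its orthogonal projection commutes with that operator. It is then invariant under the operator's spectral projections. We use these facts throughout.

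### A.1 Proof of Theorem 1

Mark the objects of a candidate with primes. We first recover each visible space, then prove commutation, and finally match the shared spaces.

**Step 1.** A *word* $w$ is a finite product of $T$ and operators $D^i_f$, for a fixed $i$. Since $D^i_1=I$, every word has the form

$$
D^i_{f_0}T^{a_1}D^i_{f_1}\cdots T^{a_m}D^i_{f_m},\qquad a_l\ge0 .
$$

If all $a_l\ge1$, then (1) expresses $\langle1,w1\rangle$ through the unimodal law.

Otherwise, replace each $T^0$ by $q_N(T)$, where $q_N(x)=1-(1-x^2)^N$. This polynomial has no constant term, so the resulting inner product is again determined by the law. On $[-1,1]$, the $q_N$ are bounded by one and converge to one away from zero. By Assumption 2, $q_N(T)\to I$ strongly on $V_i$, and likewise in the candidate.

Hence $\langle1,w1\rangle=\langle1,w'1\rangle$ for every word. All letters are self-adjoint, so $\langle w_11,w_21\rangle=\langle1,w_1^*w_21\rangle$, where $w_1^*$ is the reversed word. Thus $w1\mapsto w'1$ extends to a surjective isometry $U_i:V_i\to V_i'$ with

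$$
U_i1=1,\qquad U_iT=T'U_i,\qquad U_iD^i_f=D'^{\,i}_fU_i .
$$

**Step 2.** On $W$, the projections $P_i=\mathbf 1_{\Delta_i}(T)$ onto $V_i$ commute, so $P_1P_2=P$. For $u,v\in V$, we have $D^1_fu\in V_1$ and $D^2_gv\in V_2$. Therefore

$$
\langle D^1_fu,D^2_gv\rangle
=\langle D^1_fu,P_1P_2D^2_gv\rangle
=\langle K^1_fu,K^2_gv\rangle. \tag{3}
$$

The left side is $\mathbb E[(O_1f)(O_2g)uv]$, which is symmetric in $u$ and $v$. So $K^1_fK^2_g$ is self-adjoint. Its factors are self-adjoint too, and hence they commute. Taking $u=v=1$ gives $\Gamma(f,g)=\langle K^1_f1,K^2_g1\rangle$. Both conclusions also hold in the candidate.

**Step 3.** We claim that

$$
V=\{v\in V_1:\ \mathbf 1_\Delta(T)v=0\text{ for every Borel }\Delta\text{ with }\mathbf 1_\Delta(T)V_2=\{0\}\}.
$$

The inclusion $\subseteq$ is immediate. For the converse, take $\Delta=\Delta_2^c$, which gives $v=\mathbf 1_{\Delta_2}(T)v\in V_2$.

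The map $U_2$ shows that the sets $\Delta$ in this description are the same for both models. It follows that $U_1V=V'$. Symmetrically, $U_2V=V'$.

Set $S=U_1^{-1}U_2|_V$. It is orthogonal, fixes $1$, and commutes with $T$. Moreover,

$$
U_1^{-1}K'^{\,1}_fU_1=K^1_f,\qquad U_1^{-1}K'^{\,2}_gU_1=SK^2_gS^{-1}.
$$

Step 2 for the candidate now shows that $S$ is compatible and gives the formula for $\Gamma'$.

If $S=I$ and $V_1=V_2$, then $U_1=U_2$ intertwines $T$ and both families of sensor operators. Joint moments have the form (1) with $D^1_{f_l}D^2_{g_l}$ in place of $D^i_{f_l}$, so they all agree. ∎

### A.2 The shared space of a content model

**Lemma 1.** *In a separated content model, suppose the following holds for each $i$: no proper closed subspace of $H_0$ contains $1$ and is invariant under $T$ and all $D_{\bar f_i}$. Then Assumption 2 holds, $V=H_0$, and $K^i_f=D_{\bar f_i}$. Every compatible $S$ satisfies*

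$$
[D_a,SD_bS^{-1}]=0 \tag{4}
$$

*for all bounded $\mathcal S_1$-measurable $a$ and bounded $\mathcal S_2$-measurable $b$.*

*Proof.* We have $V_i\subseteq H_i$. On $H_i$, conditional expectation given $C_0$ equals $\mathbf 1_{\Lambda_0}(T)$, so it preserves $V_i$. For $v\in V_i\cap H_0$, this gives

$$
\bar f_iv=\mathbb E[(O_if)v\mid C_0]\in V_i\cap H_0 .
$$

By hypothesis, $V_i\cap H_0=H_0$.

The spaces $H_0$, $V_1\ominus H_0$ and $V_2\ominus H_0$ have spectral measures carried by $\Lambda_0,\Lambda_1,\Lambda_2$. They are thus orthogonal, with sum $W$. Assumption 2 follows with $\Delta_i=\Lambda_0\cup\Lambda_i$, and $V=H_0$. The displayed identity gives $K^i_f=D_{\bar f_i}$.

Finally, the bounded functions $h$ for which $D_h$ commutes with a given bounded operator form a unital algebra closed under bounded pointwise limits. Applying the functional monotone class theorem twice extends (2) to (4). ∎

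### A.3 Proof of Theorem 2

Choose nonconstant functions $a=\bar f_1$ and $b=\bar g_2$. Also choose nontrivial events $A\in\mathcal S_1$ and $B\in\mathcal S_2$ such that

$$
\pi(A)\ne\tfrac12\quad\text{or}\quad B\notin\{A,A^c\}. \tag{5}
$$

If no such events existed, we would be in the excluded case. Write $Q_A=D_{\mathbf 1_A}$ and $Q_B=D_{\mathbf 1_B}$. Let $\mathcal E$ be the countable set consisting of $1$ and the eigenvalues of the modality-specific chains.

Call $k\in\mathcal T$ *good* if its operator $T_k$ has the following properties.

- **(G1)** It has an orthonormal eigenbasis $\varphi_0=1,\varphi_1,\dots$ with nonzero eigenvalues satisfying $1=\lambda_0>|\lambda_1|>|\lambda_2|>\cdots$.
- **(G2)** $\lambda_j\alpha\ne\lambda_l\beta$ for all $j\ne l$ and $\alpha,\beta\in\mathcal E$.
- **(G3)** $\langle a,\varphi_j\rangle\ne0$ and $\langle b,\varphi_j\rangle\ne0$ for all $j\ge1$.
- **(G4)** If $S\varphi_j=s_j\varphi_j$ with $s_j=\pm1$, $s_0=1$, and $[Q_A,SQ_BS]=0$, then $s_j=1$ for all $j$.

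We show that good dynamics give identifiability, and then that they are generic.

**Step 1: good dynamics suffice.** The eigenvalues on $H_0$ are the $\lambda_j$. Those on $H_i\ominus H_0$ are the products $\lambda_j\alpha$, where $\alpha\ne1$ is an eigenvalue of $M^i$. A coincidence between two of these three sets is excluded by (G2) if the indices $j$ differ, and by the hypothesis on the private chains if they agree. So the model is separated.

A closed $T_k$-invariant subspace containing $1$ and $a$ contains every $\varphi_j$, by (G1) and (G3). The same holds with $b$, so Lemma 1 applies. By (G1), a compatible $S$ is diagonal with entries $\pm1$. By (4) and (G4), it is the identity. Theorem 1 gives both conclusions, since $V_1=V_2=H_0$ when the private chains are absent.

**Step 2: finite worlds.** Let $L^2(\pi)$ have dimension $n$, and let $F_0=1^\perp$. Restriction to $F_0$ identifies $\mathcal T$ with a full-dimensional set of self-adjoint operators on $F_0$.

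Lebesgue measure on these operators has the same null sets as the Gaussian orthogonal ensemble. Under that ensemble, the eigenvalues have a joint density and the eigenbasis is uniformly distributed. Hence (G1)–(G3) hold almost everywhere on $\mathcal T$.

For (G4), fix a sign pattern with $r\ge1$ negative signs. Then $S=S_E=I-2\Pi_E$, where $\Pi_E$ projects onto a uniformly distributed $r$-dimensional subspace $E\subseteq F_0$. The map $E\mapsto[Q_A,S_EQ_BS_E]$ is real-analytic on a connected Grassmannian. There are finitely many patterns, so it suffices to find, for each $r$, one $E$ where this map is nonzero.

*Case $r=n-1$.* Here $S=2(1\otimes1)-I$. For $h=\mathbf 1_B-\pi(B)$,

$$
SD_hS=D_h-2(1\otimes h+h\otimes1).
$$

The commutator therefore has kernel

$$
-2\big(\mathbf 1_A(c)-\mathbf 1_A(c')\big)\big(h(c)+h(c')\big).
$$

If this vanishes, then $h$ takes opposite constant values on $A$ and $A^c$. Since $h$ is nonzero and has mean zero, this contradicts (5).

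*Case $r\le n-2$.* The function $q_A(u)=\langle u,Q_Au\rangle$ is nonconstant on the unit sphere of $F_0$. Indeed, one of $A,A^c$ contains two states, and a mean-zero unit vector supported there gives $q_A\in\{0,1\}$. The normalized centered indicator of $A$ gives $q_A=1-\pi(A)\in(0,1)$. Likewise, $q_B$ is nonconstant.

Any two nonconstant functions on a set differ simultaneously on some pair of points. Such a pair of unit vectors spans a plane $L\subseteq F_0$, because $q_A$ is even. Both functions are nonconstant on the unit circle $u(t)$ of $L$.

Choose $E_0\subseteq F_0\ominus L$ of dimension $r-1\le n-3$. Put $E(t)=E_0\oplus\mathbb Ru(t)$ and $\widetilde Q=S_{E_0}Q_AS_{E_0}$. Since $S_{E(t)}=S_{E_0}(I-2u\otimes u)$ and $S_{E_0}u=u$,

$$
\operatorname{tr}\big(Q_AS_{E(t)}Q_BS_{E(t)}\big)
=\operatorname{tr}(\widetilde QQ_B)-4\langle\widetilde Qu,Q_Bu\rangle+4q_A(u)q_B(u).
$$

Each of $q_A(u(t))$ and $q_B(u(t))$ is a constant plus a nonzero sinusoid of frequency two. Their product has a nonzero component of frequency four, while the other terms have frequency at most two. The trace is thus continuous and nonconstant, so it takes a non-integer value. A product of commuting orthogonal projections has integer trace. At this value of $t$, the commutator is therefore nonzero.

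**Step 3: infinite worlds.** Let $\mathcal T_1$ be the set satisfying (G1). It is a $G_\delta$. Strict decrease of the singular values is a countable family of open conditions. So is density of the range, which says that $\operatorname{dist}(h_l,\operatorname{ran}T_k)<1/m$ for all $l,m$, where $(h_l)$ is dense in $L^2(\pi)$.

On $\mathcal T_1$, each eigenvalue and its rank-one spectral projection vary continuously. Each individual inequality in (G2) and (G3) is therefore relatively open.

The same is true of (G4) for a fixed index $j$. Suppose $k_m\to k$ in $\mathcal T_1$, and each $k_m$ has a commuting sign pattern with $s_0=1$ and $s_j=-1$. Pass to a subsequence on which all signs converge. The corresponding operators $S_m$ converge on every eigenvector of $T_k$. They are isometries and these eigenvectors are complete, so $S_m\to S$ strongly. The commutation relation passes to the limit, and $k$ also violates (G4) at $j$.

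By Baire's theorem, it remains to approximate any $k\in\mathcal T$ by elements of $\mathcal T_1$ satisfying a prescribed one of these countably many conditions.

Average $k$ over a fine finite partition into $n$ cells of positive measure. Choose it so that $A$ and $B$ are unions of cells, the cell averages of $a$ and $b$ are nonconstant, and $n$ exceeds the indices in the prescribed condition. Martingale convergence makes the result arbitrarily close to $k$. Mix in a small amount of the constant kernel to make it strictly positive. By Step 2, a further small perturbation gives a strictly positive kernel $k_F$ that is good on the space $F$ of cellwise constant functions.

Complete its eigenbasis by bounded orthonormal functions $\varphi_n,\varphi_{n+1},\dots$ spanning $F^\perp$, and set

$$
\tilde k=k_F+\sum_{j\ge n}\varepsilon_j\,\varphi_j\otimes\varphi_j .
$$

Choose $|\lambda_{n-1}|>\varepsilon_n>\varepsilon_{n+1}>\dots>0$ with $\sum_j\varepsilon_j\|\varphi_j\|_\infty^2$ arbitrarily small and below $\min k_F$. Then $\tilde k\in\mathcal T_1$, and its first $n$ modes are those of $k_F$.

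Conditions (G2) and (G3) hold for these modes. The space $F$ is invariant under $Q_A$, $Q_B$ and every diagonal $S$, so (G4) for $k_F$ forces $s_j=1$ for all $j<n$. This proves density. ∎

### A.4 Proof of Corollary 1

The stationary distributions, transition matrices and sensors satisfying detailed balance form a compact set. Finite-dimensional laws are continuous on it.

By (G1), the true chain is ergodic, so the objective at the true parameter tends to zero almost surely. Every limit point of the minimizers therefore has the true unimodal laws. In particular, it reproduces

$$
\operatorname{Cov}\big(f(X^1_0),f(X^1_\tau)\big)=\sum_{j\ge1}\lambda_j^\tau\langle a,\varphi_j\rangle^2,\qquad\tau\ge1 .
$$

By (G1) and (G3), its transition operator has all $n$ distinct nonzero eigenvalues $\lambda_0,\dots,\lambda_{n-1}$. It acts on a space of dimension at most $n$, so Assumption 2 holds. Every limit point is thus a candidate, and Theorem 2 shows that it has the true two-modal law. ∎

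### A.5 Proof of Theorem 3

**Step 1: every candidate gives a symmetry.** The functions $\bar f_i$ generate $\sigma(C_0)$, so polynomials in them are dense in $H_0$. Lemma 1 applies, and (4) holds for all bounded functions of content.

A bounded operator commuting with all multiplications is itself a multiplication. Hence $SD_hS^{-1}=D_{Sh}$ for bounded $h$, as seen by applying both sides to $1$. The same holds for $S^{-1}$. Thus $S$ is an orthogonal operator that restricts to an algebra automorphism of $L^\infty(C_0)$.

On a standard probability space, every such operator has the form $Sh=h\circ\theta$ for an invertible measure-preserving $\theta$. This is von Neumann's theorem (see Halmos, 1956). The relation $ST=TS$ says that $\theta$ is a symmetry. Theorem 1 gives $\Gamma'=\Gamma_\theta$.

**Step 2: every symmetry gives a candidate.** Draw $(C_0,C_1)$ from its original law. Draw $(M^1_0,M^1_1)$ from its original conditional law given this pair. Independently, draw $(M^2_0,M^2_1)$ from its original conditional law evaluated at $(\theta C_0,\theta C_1)$. The resulting law is symmetric in time, so it defines a stationary reversible chain.

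Autonomy of content implies that the conditional law of $M^2_0$ given $(C_0,C_1)$ depends only on $C_0$. Consequently, $M^2_0$ is independent of $(C_1,M^1_0,M^1_1)$ given $C_0$. So $(C,M^1)$ evolves autonomously with its original dynamics. By the same argument, $(\theta C,M^2)$ evolves autonomously with the original dynamics of $(C,M^2)$.

Let the original sensors read these two pairs. The unimodal laws are unchanged, the model is separated with the same $\Lambda_i$, and both sensors separate content. By Lemma 1 it is a candidate. Its simultaneous observations are independent given $C_0$, and their joint law is $\Gamma_\theta$.

**Step 3: block-identification.** Suppose $C_0=\kappa_i(X^i_0)$ in the true model. Under $\Gamma_\theta$,

$$
\kappa_2(X^2_0)=\theta\big(\kappa_1(X^1_0)\big),
$$

so distinct symmetries give distinct joint laws.

If $u(X^1_0)=v(X^2_0)$ almost surely under $\Gamma_\theta$, then $u(X^1_0)$ is conditionally independent of itself given content. It is therefore a function of $\kappa_1(X^1_0)$. Conversely, the displayed equation shows that every such function agrees with a function of $X^2_0$.

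All candidates thus yield the same agreement $\sigma$-field $\sigma(\kappa_1)$, and likewise $\sigma(\kappa_2)$. Two standard Borel random variables generating the same $\sigma$-field are related by an invertible measurable map, modulo null sets. ∎

### A.6 Proof of Proposition 1

**(a)** Let the sensors observe two independent copies of the world. Together the copies form a reversible chain.

**(b)** Choose $f$ and $j\ge1$ with $\langle O_1f,\varphi_j\rangle\ne0$. For small $\varepsilon>0$ and signs $s_l$, set

$$
\Pr(X^2=1\mid Z=z)=\tfrac12+\varepsilon\sum_{l\ge1}s_l\varphi_l(z).
$$

The mean is $1/2$, and the covariance at lag $\tau\ge1$ is $\varepsilon^2\sum_{l\ge1}\lambda_l^\tau$. These determine all pair laws and do not depend on the signs. However,

$$
\operatorname{Cov}\big(f(X^1_0),X^2_0\big)=\varepsilon\sum_{l\ge1}s_l\langle O_1f,\varphi_l\rangle
$$

changes when $s_j$ is flipped.

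**(c)** In this class, $V_1=V_2=L^2(Z_0)$. Only Step 1 of Appendix A.1 needs replacing.

For nonzero $\lambda\in[-1,1]$, the polynomials $(x/\lambda)(1-(x-\lambda)^2/4)^N$ have no constant term and converge boundedly to $\mathbf 1_{\{\lambda\}}$ on $[-1,1]$. Pair laws therefore determine $\|\mathbf 1_{\{\lambda\}}(T)O_if\|^2$ for all $f$ and $\lambda$, and hence the eigenvalues.

Fix $i$, and choose $f_j$ with $\langle O_if_j,\varphi_j\rangle\ne0$, taking $f_0=1$. Orient the candidate's eigenvector $\varphi'_j$ so that this coefficient agrees in both models. By the same polynomial approximation, triple laws determine

$$
\langle O_if_j,\varphi_j\rangle\,\langle\varphi_j,D^i_g\varphi_l\rangle\,\langle\varphi_l,O_if_l\rangle .
$$

All matrix entries of $D^i_g$ thus agree, and $U_i\varphi_j=\varphi'_j$ is the required isometry.

**(d)** Each $X^i$ is a stationary renewal process whose law is determined by $((T^\tau)_{ii})_{\tau\ge0}$. By Cramer's rule, both sequences are determined by three characteristic polynomials: that of $T$, and those obtained by deleting state 1 or state 2. Since $T$ has eigenvalue one, these involve at most $3(n-1)$ free coefficients.

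At almost every $T$, the map to these coefficients has locally constant rank. Its fiber through $T$ is then locally a manifold of dimension at least

$$
n(n-1)-3(n-1)=(n-1)(n-3).
$$

The two-modal law determines $(T^\tau)_{il}$ for $i,l\in\{1,2\}$. For almost every $T$, the vector $e_1$ is cyclic for $T$ and $T^\top$, so this matrix sequence has minimal realization order $n$. Minimal realizations are unique up to similarity (Kalman, 1963).

Any positive stochastic $T'$ with the same two-modal law therefore equals $GTG^{-1}$, where $G=\operatorname{diag}(I_2,G_0)$. The eigenvalue one is simple, which forces $G1=1$. Such $G$ have $(n-2)(n-3)$ parameters. For $n\ge4$, this is less than $(n-1)(n-3)$, so these matrices cannot cover any neighborhood of $T$ in the fiber. ∎
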